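\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Worst-Bus Accuracy of Pseudo-gradient Voltage Control with Arbitrarily Steep Control Functions in Linearized Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-gradient volt/var control converges when its stepsize is small enough for the network and for the slopes of the control functions. An inverter, however, may be given its stepsize before either is known. We study what a fixed stepsize $\gamma$ guarantees at the worst bus, uniformly over all networks and all non-increasing control functions, in the linearized single-phase model with constant loads and synchronous updates. Let $\Delta$ be the largest voltage change that the inverters can jointly produce. For $\gamma\le1/2$, apart from a transient of order $\Delta(1-\gamma)^{t/2}$, every voltage stays within $O(\Delta/\ln(1/\gamma))$ of equilibrium, for any number of buses and even if the equilibrium is unstable. As $\gamma\to0$, this bound is sharp on meshed networks up to a factor $(\ln\ln(1/\gamma))^2$. Radial networks can sustain oscillations of order $\Delta/\ln^8(1/\gamma)$, so no power of $\gamma$ is a uniform bound there either. In contrast, for $\gamma\le1/3$, averaging each control function over a voltage window of width $3\gamma\Delta$ gives geometric convergence at every bus, with a final error of at most $1.5\gamma\Delta$.
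\end{abstract}

\section{Notation}

\begin{tabular}{ll}
$\mathcal N$ & buses $1,\dots,n$; bus $0$ is the substation\\
$v_i,\ q_i$ & voltage magnitude and controlled reactive injection at bus $i$\\
$X,\ B$ & reactance matrix and its inverse\\
$\Omega_i,\ w_i$ & interval of feasible injections at bus $i$, and its length\\
$f_i,\ \alpha_i$ & control function and, when it has one, its Lipschitz constant\\
$\Delta,\ \kappa$ & voltage range $\max_i(Xw)_i$ and loop gain $\max_i(X\alpha)_i$\\
$\gamma,\ \rho,\ L$ & stepsize, $\rho:=1-\gamma$, $L:=\ln(1/\gamma)$\\
$K_\lambda$ & the filter $(K_\lambda y)(t):=\lambda\sum_{s\ge1}(1-\lambda)^{s-1}y(t-s)$; $K:=K_\gamma$\\
$\osc y$ & $\max_t y(t)-\min_t y(t)$\\
$\one,\ \one_i,\ \ii$ & all-ones vector, $i$th unit vector, imaginary unit\\
$x^+$ & $\max\{x,0\}$, entrywise for vectors
\end{tabular}

\vspace{3mm}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ and $\asymp$ are also absolute.

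\section{Introduction}

Inverters can counter fast voltage fluctuations by setting their reactive power according to a decreasing function of the local voltage. Applying this function directly leads to oscillation when it is steep \cite{FCL,JA}. Zhou, Farivar and Chen \cite{ZFC} therefore studied the pseudo-gradient control, in which each inverter moves only a fraction $\gamma$ of the way toward the prescribed value. It needs one function evaluation per step, and they showed that slopes of any size can be accommodated by reducing $\gamma$.

This freedom in the control functions requires that the stepsize be chosen last. The same is true of later analyses of the algorithm \cite{ZFLCL,ZL,YCSC}. For instance, the global condition of \cite{YCSC} is $\gamma<\min\{1,2/(1+\|X\|_2\max_i\alpha_i)^2\}$. Proximal rules \cite{KZGB,GMCK} admit a stepsize that is independent of the slopes, but their stated geometric rates depend on the condition number of $X$. These results do not say what happens when a control function is made steeper than the installed stepsize permits. They also measure errors in quadratic norms, whereas voltage limits apply to each bus.

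The algorithm is a generalized conditional gradient method \cite{Bach}. For such methods on monotone problems, Hough \cite{Hough} proves convergence with vanishing stepsizes, and Harks \cite{Harks} obtains an $O(1/t)$ distance bound for a fixed strongly monotone problem on a polytope. We know of no earlier worst-bus bound that is uniform over networks and slopes.

In this paper we fix $\gamma$ first, and then take the worst network, the worst non-increasing control functions and the worst bus. There are three conclusions.
\begin{enumerate}
\item For $\gamma\le1/2$, the eventual voltage error is at most $C\Delta/L$, where $L=\ln(1/\gamma)$ (Theorem~\ref{thm:upper}). Thus one stepsize gives a prescribed relative accuracy on all networks at once.
\item For small $\gamma$, there are attracting oscillations of size $c\Delta/(L\ln^2L)$ on meshed networks and $c\Delta/L^8$ on radial ones (Theorem~\ref{thm:lower}). The universal stepsize must therefore be extremely small.
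\item For Lipschitz control functions, every bus converges geometrically, with constants independent of the network size, whenever $\gamma\le1$ and $\gamma(1+\kappa)<2$ (Theorem~\ref{thm:geo}). A local smoothing of the control functions then lowers the error from about $\Delta/L$ to $O(\gamma\Delta)$ (Corollary~\ref{cor:smooth}).
\end{enumerate}
As in the analysis of \cite{ZFC}, the power flow is linearized and single-phase, the loads are constant, and the inverters update synchronously with a common stepsize.

The proofs use several classical ideas. Lemma~\ref{lem:weight} adapts the diagonal Lyapunov scaling of M-matrices \cite{BP} to single out one bus, much as weighted norms are used for pointwise finite element estimates \cite{Nat}. Theorem~\ref{thm:upper} combines a family of Zames--Falb inequalities \cite{ZF}, weighted exponentially as in \cite{LRP}. Theorem~\ref{thm:geo} uses the duality gap as a Lyapunov function, as is done for best response dynamics \cite{HS}. The examples use the threshold oscillator of \cite{NS}, the phase-matched wave interaction of \cite{ABDP}, and Newton iteration on shrinking strips \cite{Kol}.

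Section~\ref{sec:model} sets up the model, and Section~\ref{sec:upper} proves the guarantees. Section~\ref{sec:lower} compares them with worst-case examples, and Section~\ref{sec:end} records what remains open.

\section{System Model}\label{sec:model}

\subsection{Power flow model}

Consider a connected network on $\{0\}\cup\mathcal N$ with line reactances $x_{ij}>0$. Let $B$ be its Laplacian with weights $1/x_{ij}$, with the row and column of bus $0$ removed, and let $X=B^{-1}$. The voltages are
\begin{equation}\label{eq:pf}
v=Xq+\tilde v,
\end{equation}
where $\tilde v$ is constant. On a radial network this is the model of \cite{FCL,ZFC}, and $X_{ij}$ is the total reactance shared by the paths from bus $0$ to $i$ and to $j$. The meshed version is that of \cite[Remark 3]{ZL}. The matrix $B$ is symmetric and positive definite, its off-diagonal entries are nonpositive, and $B\one\ge0$. Hence $X\ge0$ entrywise.

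\subsection{Local volt/var control}

Each $\Omega_i$ is a compact interval of length $w_i>0$, and $\Omega=\prod_i\Omega_i$. A bus without an inverter is represented by a constant $f_i$ and an arbitrarily small $w_i$. We always assume A1 below, and assume A2 only where stated.
\begin{enumerate}
\item[A1:] Each $f_i:\mathbb R\to\Omega_i$ is non-increasing. Deadbands and jumps are allowed.
\item[A2:] Each $f_i$ is Lipschitz with constant $\alpha_i$.
\end{enumerate}
For $0<\gamma\le1$ and $q(0)\in\Omega$, the pseudo-gradient control gives the system
\begin{equation}\label{eq:D}
D:\quad v(t)=Xq(t)+\tilde v,\qquad q(t+1)=\rho\,q(t)+\gamma f(v(t)).
\end{equation}
The injections stay in $\Omega$, so no projection is needed.

\begin{definition}
A pair $(v^*,q^*)$ satisfying \eqref{eq:pf} is an equilibrium if $f_i(v_i^*+)\le q_i^*\le f_i(v_i^*-)$ for all $i$.
\end{definition}

These are the optimality conditions of the strongly convex function $\frac12(v-\tilde v)^TB(v-\tilde v)-\sum_i\int_0^{v_i}f_i$, so there is exactly one equilibrium. We measure errors relative to
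\[
\Delta=\max_i(Xw)_i=\max_{q,q'\in\Omega}\|X(q-q')\|_\infty .
\]

\subsection{Motivation for a worst-bus analysis}

An average bound is easy to obtain. Let $u=q-q^*$, $e=v-v^*=Xu$ and $E=u^TXu$. Since $(f(v)-q^*)^Te\le0$, we have $E(t+1)\le(1-2\gamma)E(t)+\gamma^2w^TXw$. The spectral radius of $X\diag(w)$ is at most $\Delta$, so $\sum_jw_je_j^2\le\Delta E$. For $\gamma\le1/2$ it follows that
\begin{equation}\label{eq:rms}
\limsup_{t\to\infty}\Big(\sum_jw_je_j(t)^2\Big/\sum_jw_j\Big)^{1/2}\le\Delta\sqrt{\gamma/2}.
\end{equation}
This says almost nothing about a remote bus with a small share of the total capacity. Such a bus feels the oscillations of the larger inverters upstream, but has little effect on $E$. We therefore build a separate energy for each bus.

\section{Worst-Bus Guarantees for Pseudo-gradient Control}\label{sec:upper}

For weights $h\ge0$, write $\langle u,y\rangle=\sum_jh_j\bar u_jy_j$.

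\begin{lemma}\label{lem:weight}
Let $a\in\mathbb R^n$ be positive with $Xa\le m\one$, and let $k>m$. For every bus $i$ there are weights $h\ge0$ such that $\sum_jh_ja_j\le km/(k-m)$ and, for all $u\in\mathbb C^n$ and $y=Xu$,
\begin{equation}\label{eq:coco}
\operatorname{Re}\langle u,y\rangle\ge\frac1k\sum_jh_ja_j|y_j|^2+\frac{k-m}{2k}|y_i|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\diag(a)$, $P=\sum_{s\ge0}(XA/k)^s\ge0$ and $M=B-A/k$. Then $M^{-1}=PX$, and this matrix is symmetric. Define
\[
\phi=P\one,\qquad\psi=PX\one_i,\qquad h_j=\psi_j/\phi_j .
\]
We have $1\le\phi_j\le k/(k-m)$, $M\phi=B\one\ge0$ and $M\psi=\one_i$. Also $\sum_jh_ja_j\le a^T\psi=(PXa)_i\le km/(k-m)$.

Put $H=\diag(h)$ and $S=HM+MH$. The matrix $S$ is symmetric, its off-diagonal entries are nonpositive, and $S\phi=HM\phi+M\psi\ge\one_i$. Thus, for real $y$,
\[
y^TSy=\sum_j\frac{(S\phi)_j}{\phi_j}y_j^2-\frac12\sum_{j\ne l}S_{jl}\phi_j\phi_l\Big(\frac{y_j}{\phi_j}-\frac{y_l}{\phi_l}\Big)^2\ge\frac{y_i^2}{\phi_i}.
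\]
Since $y^TSy=2\langle u,y\rangle-\frac2k\sum_jh_ja_jy_j^2$, this proves \eqref{eq:coco} for real $u$. For complex $u$, add the inequalities for the real and imaginary parts.
\end{proof}

In these weights $X$ is generally not self-adjoint, so the computation leading to \eqref{eq:rms} no longer applies. The next proof controls the skew part by using all time scales between $1$ and $1/\gamma$ together.

\begin{theorem}\label{thm:upper}
Suppose A1 holds and $0<\gamma\le1/2$. On every network, every trajectory of $D$ satisfies
\begin{equation}\label{eq:main}
\|v(t)-v^*\|_\infty\le C\Delta\Big((1-\gamma)^{t/2}+\frac1{\ln(1/\gamma)}\Big),\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Rescale the voltages so that $\Delta=1$. Fix a bus $i$ and a time $T\ge0$. Take $h$ from Lemma~\ref{lem:weight} with $a=w$, $m=1$ and $k=2$, so that $\sum_jh_jw_j\le2$.

For $t\ge0$ let $u(t)=q(t)-q^*$ and $o(t)=f(v(t))-q^*$. For $t<0$ let $u(t)=o(t)=u(0)$. Put $e=Xu$ and $y=Xo$. At all integer times, $e=K_\gamma y$, $|o_j|\le w_j$ and $|e_j|,|y_j|\le1$.

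\emph{Step 1: one inequality for each time scale.} The function
\[
\Psi(e)=\sum_jh_j\int_0^{e_j}\big(q_j^*-f_j(v_j^*+s)\big)\,ds
\]
is convex, with $\Psi(0)=0$ and $0\le\Psi(e(t))\le2$. For $t\ge0$ and any $e'$, the subgradient inequality gives $\langle o(t),e(t)-e'\rangle\le\Psi(e')-\Psi(e(t))$.

Let $\gamma\le\lambda\le1$. The transfer function of $K_\lambda$ is $K_\lambda(z)=\lambda/(z-1+\lambda)$. It follows that
\[
\gamma K_\lambda y=\lambda(e-e'),\qquad e':=(1-\gamma/\lambda)K_\lambda e .
\]
Let $\bar\Psi=K_\lambda[\Psi(e(\cdot))]$, which takes values in $[0,2]$. Jensen's inequality gives $\Psi(e'(t))\le(1-\gamma/\lambda)\bar\Psi(t)$. Hence, for $t\ge0$,
\[
\gamma\langle o(t),K_\lambda y(t)\rangle\le(\lambda-\gamma)\bar\Psi(t)-\lambda\Psi(e(t))=\rho\bar\Psi(t)-\bar\Psi(t+1).
\]
For $t<0$ we use $|\langle o,K_\lambda y\rangle|\le2$. Summation yields
\begin{equation}\label{eq:ZF}
\gamma\sum_{t<T}\rho^{T-1-t}\langle o(t),K_\lambda y(t)\rangle\le4\rho^T .
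\end{equation}

\emph{Step 2: combining the scales.} For $|\omega|\le\pi$ define
\[
\hat o(\omega)=\sqrt\gamma\sum_{t<T}\rho^{(T-1-t)/2}o(t)e^{-\ii\omega t},\qquad\hat y=X\hat o,\qquad z=\sqrt\rho\,e^{\ii\omega}.
\]
The filters are causal and $1-\lambda<\sqrt\rho$. By Parseval's identity, the left side of \eqref{eq:ZF} is therefore $\frac1{2\pi}\int K_\lambda(z)\langle\hat o,\hat y\rangle\,d\omega$. Integrate against $\ln(1/\lambda)\,d\lambda/\lambda$ on $[\gamma,1]$, a measure of mass $L^2/2$, to get
\begin{equation}\label{eq:G}
\frac1{2\pi}\int\operatorname{Re}\big[G\langle\hat o,\hat y\rangle\big]\,d\omega\le2L^2\rho^T,\qquad G:=\int_\gamma^1K_\lambda(z)\ln\frac1\lambda\,\frac{d\lambda}\lambda .
\end{equation}

Let $r=|z-1|\in[\gamma/2,2]$ and $\ell=\ln(6/r)\ge1$. We have $|z-1+\lambda|\ge\lambda-(1-\sqrt\rho)\ge\lambda/3$, and hence also $|z-1+\lambda|\ge r/4$. Therefore
\[
|K_\lambda(z)|\le4\lambda/r,\qquad|K_\lambda(z)-1|\le3r/\lambda .
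\]
Split the integral defining $G$ at the point of $[\gamma,1]$ nearest to $r$. Using the first bound below this point and the second above it gives $G=\ell^2/2+O(\ell)$.

Put $U^2=\sum_jh_j|\hat o_j|^2/w_j$ and $Y^2=\sum_jh_jw_j|\hat y_j|^2$. Then $|\langle\hat o,\hat y\rangle|\le UY$, and \eqref{eq:coco} implies
\[
\operatorname{Re}\big[G\langle\hat o,\hat y\rangle\big]\ge\frac{\ell^2}8|\hat y_i|^2+\frac{\ell^2}4Y^2-C\ell UY\ge\frac{\ell^2}8|\hat y_i|^2-C^2U^2 .
\]
Since $\frac1{2\pi}\int U^2d\omega\le\sum_jh_jw_j\le2$, inequality \eqref{eq:G} gives
\begin{equation}\label{eq:logsob}
\int\ell^2|\hat y_i|^2d\omega\le C(1+L^2\rho^T).
\end{equation}

\emph{Step 3: the voltage at time $T$.} From $e=K_\gamma y$ we obtain
\[
\sqrt{\gamma/\rho}\;e_i(T)=\frac1{2\pi}\int K_\gamma(z)\hat y_i(\omega)e^{\ii\omega T}d\omega .
\]
Since $r\asymp\gamma+|\omega|$, splitting at $|\omega|=\sqrt\gamma$ gives
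\[
\int|K_\gamma(z)|^2\ell^{-2}d\omega\le C\gamma/L^2+C\gamma^{3/2}\le C\gamma/L^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:logsob} now give $e_i(T)^2\le C(L^{-2}+\rho^T)$.
\end{proof}

When the slopes are bounded, the same weights give geometric convergence for suitable stepsizes.

\begin{theorem}\label{thm:geo}
Suppose A1--A2 hold and $0<\gamma\le1$. For any $b>0$, put $k=\kappa+2b$ and $\vartheta=\max\{\rho,(\rho-\gamma k)^2\}$. Every trajectory of $D$ satisfies
\begin{equation}\label{eq:geo}
\|v(t)-v^*\|_\infty^2\le(k/b)^3(2+1/b)\,\Delta^2\,\vartheta^t .
\end{equation}
In particular, if $\gamma(1+\kappa)<2$, then $\|v(t)-v^*\|_\infty/\Delta$ decays geometrically, with a rate and a prefactor that depend only on $\gamma$ and $\kappa$.
\end{theorem}

\begin{proof}
Let $\Delta=1$ and fix a bus $i$. Apply Lemma~\ref{lem:weight} with $a=\alpha+bw$ and $m=\kappa+b$, so that $\sum_jh_ja_j\le k^2/b$.

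As $q$ ranges over $\Omega$, the voltage $v_j$ ranges over an interval $I_j$ of length at most $1$. Redefine $f_j$ outside $I_j$ by continuing it with slope $-a_j$. This changes neither the trajectory nor the equilibrium. Define
\[
F_j(v)=-\int_0^vf_j,\qquad C_j(q)=\max_v\{-qv-F_j(v)\},\qquad\Gamma_j(q,v)=C_j(q)+F_j(v)+qv .
\]
The function $F_j$ is convex with an $a_j$-Lipschitz derivative, so $C_j$ is $1/a_j$-strongly convex. For fixed $v$, the function $\Gamma_j$ attains its minimum value $0$ at $q=f_j(v)$.

Let $V(t)=\sum_jh_j\Gamma_j(q_j(t),v_j(t))$. The identity
\[
\Gamma_j(q,v)=\Gamma_j(q,v_j^*)+\Gamma_j(q_j^*,v)+(q-q_j^*)(v-v_j^*)
\]
and \eqref{eq:coco} show that $V\ge\frac b{2k}(v_i-v_i^*)^2$.

If $f_j(v')=q$, then $\Gamma_j(q,v)=\int_{v'}^v(q-f_j(s))\,ds$. For $q\in\Omega_j$ and $v\in I_j$, the part of this integral inside $I_j$ is at most $w_j$, and the part outside is at most $w_j^2/(2a_j)$. Since $w_j\le a_j/b$, we get $V(0)\le(k/b)^2(1+\frac1{2b})$.

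It remains to show that $V(t+1)\le\vartheta V(t)$. At time $t$ put $d=f(v)-q$, $y=Xd$, $U^2=\sum_jh_jd_j^2/a_j$ and $Y^2=\sum_jh_ja_jy_j^2$. Update $q$ first, using strong convexity. Then update $v$, using smoothness and $\partial_v\Gamma_j(q_j+\gamma d_j,v_j)=-\rho d_j$. The result is
\[
V(t+1)\le\rho V(t)-\frac{\gamma\rho}2U^2-\gamma\rho\langle d,y\rangle+\frac{\gamma^2}2Y^2 .
\]
By \eqref{eq:coco}, $Y^2/k\le\langle d,y\rangle\le UY$, so $Y\le kU$. Strong convexity also gives $U^2\le2V(t)$. Hence
\[
V(t+1)\le\big(\rho+[\gamma^2k^2-2\gamma\rho k-\gamma\rho]^+\big)V(t)=\vartheta V(t).
\]
If $\gamma(1+\kappa)<2$, then $\vartheta<1$ for small enough $b$.
\end{proof}

The condition $\gamma(1+\kappa)<2$ cannot be relaxed in terms of $\kappa$. On one bus with a locally linear control function, small errors are multiplied by $1-\gamma(1+\kappa)$ at each step.

\begin{corollary}\label{cor:smooth}
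Suppose A1 holds, $0<\gamma\le1/3$ and $\eta\ge3\gamma\Delta$. Run $D$ with each $f_j$ replaced by $\bar f_j(v)=\eta^{-1}\int_{-\eta/2}^{\eta/2}f_j(v+s)\,ds$. Then $v(t)$ converges geometrically, and
\[
\|v(t)-v^*\|_\infty\le9\Delta(1-\gamma)^{t/2}+\eta/2,
\]
where $v^*$ is the equilibrium of the original functions $f_j$.
\end{corollary}

\begin{proof}
The function $\bar f_j$ has Lipschitz constant $w_j/\eta$, so $\kappa\le1/(3\gamma)$. Take $b=1/(3\gamma)\ge1$ in Theorem~\ref{thm:geo}. Both $\rho$ and $\gamma k$ lie in $[2/3,1]$, so $\vartheta=\rho$. The prefactor $(k/b)^3(2+1/b)$ is at most $81$.

Let $\bar v$ be the new equilibrium, and put $e=\bar v-v^*$ and $z=(e-\frac\eta2\one)^+$. Where $z_j>0$, monotonicity gives $(Be)_j=\bar f_j(\bar v_j)-q_j^*\le0$. The sign properties of $B$ then give
\[
z^TBz\le z^TB(e-\tfrac\eta2\one)\le z^TBe\le0 .
\]
Thus $z=0$. The same argument applies to $-e$.
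\end{proof}

\emph{Remarks:} The smoothing is local and can be done offline. The only network information that it needs is an upper bound on $\Delta$, and the control still makes one function evaluation per step.

\section{Comparative Study of Worst-Case Accuracy}\label{sec:lower}

\subsection{Analytical characterization}

Theorem~\ref{thm:upper} is much weaker than both the average bound \eqref{eq:rms} and Corollary~\ref{cor:smooth}. The next result shows that this difference is a property of the algorithm.

\begin{theorem}\label{thm:lower}
For every sufficiently small $\gamma$ there are networks, and control functions satisfying A1--A2, for which $D$ has a locally attracting periodic orbit with the following voltage swing at some bus $i$:
\begin{enumerate}
\item[(a)] $\osc v_i\ge c\Delta/(L\ln^2L)$, if the network may be meshed;
\item[(b)] $\osc v_i\ge c\Delta/L^8$, on a radial network.
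\end{enumerate}
On such an orbit, $\limsup_t\|v(t)-v^*\|_\infty\ge\frac12\osc v_i$.
\end{theorem}

Suppose an eventual accuracy $\varepsilon\Delta$ is required on all networks, with $\varepsilon$ small. Without smoothing, $\ln(1/\gamma)\ge C/\varepsilon$ is sufficient, and a small stepsize fails unless $\ln(1/\gamma)\ge c/(\varepsilon\ln^2(1/\varepsilon))$. With smoothing, $\gamma=\varepsilon/3$ and $\eta=\varepsilon\Delta$ suffice, and the accuracy holds for all $t\ge(6/\varepsilon)\ln(18/\varepsilon)$.

The examples rest on the following mechanism. A steep control function creates a fast oscillation of small amplitude. A group of downstream inverters can double its period and nearly double its amplitude. The voltage range that the group needs is roughly proportional to amplitude divided by period, and so hardly grows from one doubling to the next. There is room for about $L$ doublings. The rest of this section makes this precise.

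\subsection{Cascades of inverters}

A \emph{signal} is a real periodic sequence on $\mathbb Z$ with mean zero. Equations between signals are understood modulo additive constants.

\begin{definition}
A \emph{stage} with input $y$ and output $y'$ is a relation $y'=y-Kg(y')$, where $g$ is non-decreasing on the values of $y'$. Its cost is $\osc g(y')$. A \emph{cascade} is a finite list of stages
\[
y^j=\sum_{l<j}P_{jl}y^l-Kg_j(y^j),\qquad P_{jl}\ge0,\quad\sum_lP_{jl}\le1 .
\]
Its output is that of its last stage. Its cost is $\|(I-P)^{-1}p\|_\infty$, where $p$ is the vector of stage costs.
\end{definition}

\begin{lemma}\label{lem:real}
Suppose a cascade has output $y\ne0$ and cost $p_*$. Then some network and control functions satisfying A1--A2 have $\Delta\le2p_*$ and a locally attracting periodic orbit with $\osc v_n\ge\frac12\osc y$.
\end{lemma}

\begin{proof}
Use one bus for each stage, and let $\sigma>0$ be small. Join bus $j$ to bus $l<j$ with Laplacian weight $\sigma^jP_{jl}$, and to bus $0$ with weight $\sigma^j(1-\sum_lP_{jl})$. Omit lines of weight zero. With $\Sigma=\diag(\sigma^j)$, we have $\Sigma^{-1}B\to I-P$ as $\sigma\to0$, and so $X\Sigma\to(I-P)^{-1}$.

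Put $o_j=-\sigma^jg_j(y^j)$ and $q_j=Ko_j$. Then $q(t+1)=\rho q(t)+\gamma o(t)$, and $v_j\to y^j$ modulo constants. Only finitely many times need to be compared, so for small $\sigma$,
\begin{equation}\label{eq:order}
o_j(s)>o_j(t)\ \Longrightarrow\ v_j(s)<v_j(t).
\end{equation}
Hence there is a Lipschitz non-increasing $f_j$ with values in $[\min o_j,\max o_j]$ that equals $o_j(t)$ on a neighborhood of each $v_j(t)$. Let $\Omega_j$ be this interval, enlarged by an arbitrarily small amount. We have constructed a periodic orbit of $D$, and small perturbations of it decay like $\rho^t$. Finally, $\Delta\to p_*$ as $\sigma$ and the enlargements tend to zero.
\end{proof}

\subsection{Doubling the period}

The filter $K$ multiplies frequency $\omega$ by $\gamma/(e^{\ii\omega}-\rho)$. Since $|e^{\ii\omega}-\rho|\ge\sqrt\rho\,|e^{\ii\omega}-1|$, for $\gamma\le1/2$ and $\theta>0$ we have
\begin{equation}\label{eq:symbol}
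\Big|\frac\theta{e^{\ii k\theta}-\rho}-\frac1{\ii k}\Big|\le C\Big(\theta+\frac\gamma\theta\Big)\qquad\text{if }k\in\mathbb Z,\ 0<|k\theta|\le\pi .
\end{equation}
Thus $(\theta/\gamma)K$ acts approximately as integration. A long chain of weak stages becomes a differential equation in the position $x$ along the chain.

We need this equation in two settings.
\begin{itemize}
\item \emph{Continuous:} $y(s)=\sum_{k\ne0}y_ke^{\ii ks}$, with $\|y\|=\sum_k|y_k|e^{2|k|}$.
\item \emph{Discrete:} $y(t)=\sum_{k\ne0}y_ke^{2\pi\ii kt/T}$, with $\|y\|=\sum_k|y_k|$. Here $T\ge48$ is even, and indices are taken modulo $T$ in $(-T/2,T/2]$.
\end{itemize}
In both settings $y$ is real and the norm is submultiplicative. Let $\nu_k=1/k$, except that $\nu_{T/2}=0$ in the discrete setting. Write $y^{\rm odd}$ for the part of $y$ with odd $k$, and $y^>$ for the part with $|k|\ge3$.

\begin{lemma}\label{lem:double}
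There are $c,C$ with the following property. Let $\Lambda\ge1$ and $e^{-\Lambda}\le\delta\le\epsilon\le c/\Lambda$. Let $J$ be a Fourier multiplier that preserves real functions, with $J_0=0$ and $|J_k+\ii\nu_k|\le\epsilon^2$ for $k\ne0$. Suppose that at $x=0$,
\[
|y_1|=\delta,\qquad|y_2|=\tfrac12,\qquad\|y^{\rm odd}\|\le\Lambda\delta,\qquad\|y\|\le60 .
\]
Then for some $\zeta$ with $|\zeta|=1$ and some $x_1\le C\Lambda/\epsilon$, the solution of
\begin{equation}\label{eq:flow}
\partial_xy=-J\,g(x,y),\qquad g(x,y)=y+\epsilon\big(\zeta e^{3\ii x/2}+\bar\zeta e^{-3\ii x/2}\big)y^2,
\end{equation}
satisfies $\|y\|\le C$ and $\partial_yg>0$ on $[0,x_1]$. Moreover,
\[
\big||y_1(x_1)|-1\big|+|y_2(x_1)|\le C\epsilon\Lambda,\qquad\|y^>(x_1)\|\le\|y^>(0)\|+C\epsilon\Lambda .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to two modes.} Put $z_k=e^{-\ii\nu_kx}y_k$, and work for now on an interval where $\|z\|\le200$. Call a term negligible if its norm is $O(\epsilon^2)$ and its odd part has norm $O(\epsilon^2\|z^{\rm odd}\|)$. Every product contributing to an odd index contains an odd factor. Therefore, up to a negligible term,
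\begin{equation}\label{eq:z}
z_k'=\ii\epsilon\nu_k\big(\zeta e^{3\ii x/2}+\bar\zeta e^{-3\ii x/2}\big)\sum_{l+m=k}e^{\ii(\nu_l+\nu_m-\nu_k)x}z_lz_m .
\end{equation}
Three nonzero integers with sum zero are a permutation of $\pm(a,b,-a-b)$ with $a,b\ge1$. For them, $|\nu_l+\nu_m-\nu_k|=1/a+1/b-1/(a+b)$. This is $3/2$ if $a=b=1$, and at most $7/6$ otherwise. In the discrete setting the indices may wrap around or include $T/2$. Then two of them have modulus at least $T/4$, and $|\nu_l+\nu_m-\nu_k|\le1+8/T\le7/6$.

The only non-oscillating terms of \eqref{eq:z} are thus $2\ii\epsilon\zeta z_2\bar z_1$ for $k=1$, $\frac\ii2\epsilon\bar\zeta z_1^2$ for $k=2$, and their conjugates. Every other term has a factor $e^{\ii\beta x}$ with $|\beta|\ge1/3$. Let $\epsilon Q(x,z)$ be the sum of these other terms, each divided by its $\ii\beta$. Then $Q$ is a uniformly bounded quadratic map. Put $\tilde z=z-\epsilon Q(x,z)$. Both $z'$ and $\tilde z-z$ are $O(\epsilon)$, with odd parts $O(\epsilon\|z^{\rm odd}\|)$. Hence, up to a negligible term, $\tilde z'$ consists of the non-oscillating terms evaluated at $\tilde z$.

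Let $\varphi_k=\arg y_k(0)$ and choose $\zeta=-\ii e^{\ii(2\varphi_1-\varphi_2)}$. Put $Z_1=e^{-\ii\varphi_1}\tilde z_1$, $Z_2=2e^{-\ii\varphi_2}\tilde z_2$, $W=\tilde z^>$ and $\mu=|Z_1|+\|W^{\rm odd}\|$. With dots denoting derivatives in $\tau=\epsilon x$,
\begin{equation}\label{eq:two}
\dot Z_1=Z_2\bar Z_1+O(\epsilon\mu),\quad\dot Z_2=-Z_1^2+O(\epsilon),\quad\|\dot W\|=O(\epsilon),\quad\|\dot W^{\rm odd}\|=O(\epsilon\mu).
\end{equation}
Initially $Z_1=\delta(1+O(\epsilon\Lambda))$ and $Z_2=1+O(\epsilon)$. The unperturbed system conserves $|Z_1|^2+|Z_2|^2$ and $\operatorname{Im}(\bar Z_2Z_1^2)$. For $\tau\le2\Lambda+3$ we therefore have
\begin{equation}\label{eq:inv}
|Z_1|^2+|Z_2|^2=1+O(\epsilon\Lambda),\quad\operatorname{Im}(\bar Z_2Z_1^2)=O(\epsilon\Lambda),\quad\|W-W(0)\|=O(\epsilon\Lambda).
\end{equation}
For small $c$ these imply $\|z\|<140$. By continuity, the solution exists and the estimates hold on this entire range of $\tau$. They also give $\partial_yg=1+O(\epsilon)>0$.

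\emph{Step 2: growth of the first mode.} Write $Z_1=a+\ii b$. We claim that, until $a$ reaches $1/5$,
\begin{equation}\label{eq:cone}
|b|\le a/2,\qquad|Z_2-1|\le1/10,\qquad\|W^{\rm odd}\|\le4\Lambda a .
\end{equation}
Initially $|b|\le a/10$, $|Z_2-1|=O(\epsilon)$ and $\|W^{\rm odd}\|\le2\Lambda a$. While \eqref{eq:cone} holds, \eqref{eq:two} gives $|\dot Z_1-\bar Z_1|\le a/8$. Hence $\dot a\ge7a/8$, so $\int_0^\tau a\le8a(\tau)/7$ and $\int_0^\tau a^2\le4a(\tau)^2/7$. It follows that
\[
|b|\le|b(0)|+a/7,\qquad|Z_2-1|\le5a^2/7+O(\epsilon\Lambda),\qquad\|W^{\rm odd}\|\le(2+O(\epsilon))\Lambda a .
\]
These are strictly stronger than \eqref{eq:cone}, which proves the claim. Since $\delta\ge e^{-\Lambda}$, the value $a=1/5$ is reached at some $\tau_0\le2\Lambda$.

\emph{Step 3: completion of the exchange.} At $\tau_0$, \eqref{eq:cone} gives $\operatorname{Re}(\bar Z_2Z_1^2)>0$. By \eqref{eq:inv}, the pair $(Z_1,Z_2)$ is then within $O(\epsilon\Lambda)$ of $(e^{\ii\psi}\sech r,\,e^{2\ii\psi}\tanh r)$, where $\psi=\arg Z_1$, $\sech r=|Z_1|$ and $0<r<3$. The unperturbed solution from this point is obtained by replacing $r$ with $r-(\tau-\tau_0)$. It reaches $(e^{\ii\psi},0)$ at $\tau=\tau_0+r$. Gronwall's inequality on this bounded interval, together with \eqref{eq:inv}, proves the lemma with $x_1=(\tau_0+r)/\epsilon$.
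\end{proof}

In the continuous setting the remaining harmonics can be removed cheaply. Let $\partial^{-1}$ be the multiplier that equals $1/(\ii k)$ for $k\ne0$ and vanishes at $k=0$. Let $|y|_\sigma$ be the supremum of $|y|$ on the strip $|\operatorname{Im}s|\le\sigma$. The operator $\partial^{-1}$ is convolution with a bounded function, so it is bounded in these norms, uniformly in $\sigma$.

\begin{lemma}\label{lem:exact}
For every sufficiently small $\delta$ there are $\Xi\le C\ln^2(1/\delta)$, a function $g$, and a piecewise $C^1$ solution of $\partial_xy=-\partial^{-1}g(x,y)$ on $[0,\Xi]$ such that, for some $\varphi$,
\[
y(0,s)=\cos2s+2\delta\cos s,\qquad|y(\Xi,\cdot)-2\cos(\cdot+\varphi)|_1\le C\delta .
\]
At each $x$, the function $g(x,\cdot)$ is increasing on the real range of $y(x,\cdot)$, and $|g(x,y(x,\cdot))|_1\le C$.
\end{lemma}

\begin{proof}
First use Lemma~\ref{lem:double} with $J=\partial^{-1}$, $\Lambda=\ln(1/\delta)$ and $\epsilon\Lambda$ a small constant. This gives $y=m\cos(s+\varphi)+r$, where $m>0$, the remainder $r$ has only modes $|k|\ge2$, and $|r|_2\le\xi_0$. The constant $\xi_0$ can be made as small as we wish. For any $g$ the equation conserves $\int(\partial_sy)^2ds$, because $\int g(x,y)\,\partial_sy\,ds=0$. Thus here, and after each correction below,
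\begin{equation}\label{eq:m}
m=2+O(\delta^2+|r|_1^2).
\end{equation}

Suppose $|r|_\sigma\le\xi\le cd^3$, where $1\le\sigma-3d<\sigma\le2$. Translate $s$ so that $\varphi=0$, and restart $x$ at zero. For $0\le x\le1$ use
\[
g=y+p(x,y),\qquad p(x,y)=\sum_{k\ge2}b_k(x)\,\mathsf T_k(y/m),
\]
where $\mathsf T_k$ is the Chebyshev polynomial. The function $y^0=m\cos(s+x)$ solves the equation with $p=0$, and $\mathsf T_k(y^0/m)=\cos k(s+x)$. The solution of
\begin{equation}\label{eq:lin}
\partial_xu=-\partial^{-1}\big(u+p(x,y^0)\big),\qquad u(0)=r,
\end{equation}
therefore vanishes at $x=1$ provided that
\[
r_k+\frac{\ii}{2k}\int_0^1b_k(x)e^{\ii\beta_kx}dx=0,\qquad\beta_k:=k-1/k\ge3/2,
\]
for all $k\ge2$. Take $b_k=\operatorname{Re}(\lambda_ke^{-\ii\beta_kx})$. Since $|\int_0^1e^{2\ii\beta_kx}dx|\le2/3$, this equation has a solution with $|\lambda_k|\le12k|r_k|\le12k\xi e^{-\sigma k}$.

Let $E_\sigma$ be the filled ellipse $\{m\cos s:|\operatorname{Im}s|\le\sigma\}$. For $\sigma\ge1$, its $d$-neighborhood lies in $E_{\sigma+d}$. The bound on $\lambda_k$ gives $|p|\le C\xi/d^2$ on $E_{\sigma-d}$. Cauchy's estimate then gives $|\partial_yp|\le C\xi/d^3<1$ on $E_{\sigma-2d}$.

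As long as $|y-y^0|_{\sigma-3d}\le d$, the values of $y$ on this strip lie in $E_{\sigma-2d}$, and Gronwall's inequality gives $|y-y^0|_{\sigma-3d}\le C\xi/d^2<d$. So this holds on all of $[0,1]$, and $g$ has the stated properties. Moreover, $y-y^0$ satisfies \eqref{eq:lin} up to a forcing term of norm at most $C\xi^2/d^5$. At $x=1$, after the modes $\pm1$ are absorbed into $m$ and $\varphi$, the new remainder satisfies
\[
|r|_{\sigma-3d}\le C\xi^2/d^5 .
\]
Repeat this correction with $d_j=2^{-j}/6$ for $j\ge0$, so that $\sigma$ stays above $1$. If $\xi_0$ is small, induction gives remainders of size at most $64^{-j}\xi_0$. After $O(\ln(1/\delta))$ corrections we have $|r|_1\le\delta$, and \eqref{eq:m} completes the proof.
\end{proof}

\subsection{Worst-case examples}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
All signals in this proof have period $T=\lfloor1/\gamma\rfloor$, and all frequencies lie in $(2\pi/T)\mathbb Z$. Let $N(y)$ be the infimum of the costs of cascades with output $y$.

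Replacing each $g_j$ by $\lambda g_j(\cdot/\lambda)$ shows that $N(\lambda y)=|\lambda|N(y)$. Two cascades can be listed together and their outputs averaged by a stage with $g=0$, so the sublevel sets of $N$ are convex. Hence $N$ is subadditive. Appending one stage shows that, for non-decreasing $g$,
\begin{equation}\label{eq:rule}
N(y)\le N\big(y+Kg(y)\big)+\osc g(y).
\end{equation}
Write $N_\omega=\sup_\varphi N(\cos(\omega t+\varphi))$.

\emph{Step 1: the bound $N_\omega\le8/\gamma$.} We may assume $\omega=2\pi\nu$ with $\gamma\le\nu\le1/2$. Let $\chi(\phi)=\lfloor\phi+\nu\rfloor-\lfloor\phi\rfloor$, the $1$-periodic indicator of $[1-\nu,1)$. Summation by parts gives
\[
Y(\phi):=-\gamma\sum_{s\ge1}\rho^{s-1}\chi(\phi-s\nu)=-\gamma\lfloor\phi\rfloor+\gamma^2\sum_{s\ge1}\rho^{s-1}\lfloor\phi-s\nu\rfloor .
\]
On $[0,1)$ this function is non-decreasing, and the term $s=T-1$ makes it jump at $1-\nu$. Thus $\chi=g(Y)$ for a non-decreasing step function $g$. Each signal $t\mapsto Y(\phi+\nu t)$ is therefore the output of a single stage of cost at most $1$.

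Integrating these signals against $\cos(2\pi\phi+\varphi)$ over $0\le\phi\le1$ produces a sinusoid of frequency $\omega$ and arbitrary phase, with $N\le1$. Its amplitude is the modulus of the first Fourier coefficient of $Y$, namely
\[
\frac{\gamma\sin\pi\nu}{\pi|e^{\ii\omega}-\rho|}\ge\frac{\gamma\sin\pi\nu}{\pi(2\sin\pi\nu+\gamma)}\ge\frac\gamma8 .
\]
In particular $N$ is a finite seminorm. Also, $M(\theta):=\sup_{\omega\ge\theta}\gamma N_\omega/\omega$ satisfies $M(\theta)\le8/\theta$ for every $\theta>0$.

\emph{Step 2: a recursion.} Fix a frequency $0<\theta\le1/L$. Take any translate in $s$ of the solution from Lemma~\ref{lem:exact}, and sample it to get the signals $Y_x(t)=y(x,\theta t)$. The Fourier coefficients of $g(x,y(x,\cdot))$ satisfy $|g_k|\le Ce^{-|k|}$.

Apply \eqref{eq:rule} to $Y_x$ with the function $\tau(\theta/\gamma)g(x,\cdot)$, compare the right side with $N(Y_{x-\tau})$, and let $\tau\downarrow0$. The function $x\mapsto N(Y_x)$ is Lipschitz, and for almost every $x$ we obtain
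\[
\frac d{dx}N(Y_x)\le\frac{C\theta}\gamma+N\bigg(\sum_{k\ne0}g_k\Big[\frac\theta{e^{\ii k\theta}-\rho}-\frac1{\ii k}\Big]e^{\ii k\theta t}\bigg).
\]
For $|k\theta|\le\pi$, use \eqref{eq:symbol} and $N_{k\theta}\le\min\{8,|k|\theta M(\theta)\}/\gamma$. These terms contribute at most $C\theta/\gamma+CM(\theta)$. The other terms have $|k|>\pi L$, so their $|g_k|$ sum to $O(\gamma^3)$. Their brackets have modulus at most $2\theta/\gamma$, so by Step 1 they contribute $O(\theta/\gamma)$.

Integrating over $[0,\Xi]$ and using the two end values in Lemma~\ref{lem:exact} gives
\[
2N_\theta\le N_{2\theta}+C\delta\,\frac\theta\gamma M(\theta)+C\,\Xi\Big(\frac\theta\gamma+M(\theta)\Big).
\]
Therefore
\begin{equation}\label{eq:rec}
\gamma N_\theta/\theta\le M(2\theta)+C\,\Xi+C(\delta+\Xi\gamma/\theta)M(\theta).
\end{equation}

\emph{Step 3: solving the recursion.} Let $M_j=\max\{8L,M(2^j\gamma)\}$. Apply \eqref{eq:rec} with $\delta=j^{-2}$ to the frequencies in $[2^j\gamma,1/L]$, and apply Step 1 to those above $1/L$. For all $j\ge j_0$, where $j_0$ is a large absolute constant, we get
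\[
(1-Cj^{-2})M_j\le M_{j+1}+C\ln^2j .
\]
Also $M_j=8L$ for $j=\lceil2L\rceil$. Since $\sum j^{-2}$ converges, $M_{j_0}\le CL\ln^2L$. The smallest frequency $\omega\ge2^{j_0}\gamma$ is $O(\gamma)$, so $N(\cos\omega t)\le CL\ln^2L$. This signal has swing at least $1$, and Lemma~\ref{lem:real} gives the result.
\end{proof}

The averaging of signals in this proof creates loops in the network. For radial networks we instead follow one signal along a path.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\epsilon=L^{-2}$. By \eqref{eq:symbol}, we can choose powers of two $T_0\asymp L^4$ and $T_1\asymp1/(\gamma L^4)$ with the following property. For every even $T\in[T_0,T_1]$, the multiplier $J=2\pi K/(\gamma T)$, with the mean removed, satisfies the hypothesis of Lemma~\ref{lem:double}. Call a $T$-periodic signal a \emph{$T$-wave of size $a$} if $|y_1|=a$ and $\sum_{|k|\ge2}|y_k|\le a$.

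\emph{Step 1: one doubling.} Let $y$ be a $(T/2)$-wave of size $1/2$, with a maximum at $t_0$. Let $\chi$ be the indicator of $t_0+T\mathbb Z$. Then
\begin{equation}\label{eq:saw}
(K\chi)(t_0+s)=\frac{\gamma\rho^{s-1}}{1-\rho^T},\qquad1\le s\le T .
\end{equation}
So $y'=y-K\chi$ attains its maximum only at $t_0$ modulo $T$. Thus $\chi$ is a non-decreasing function of $y'$, and passing from $y$ to $y'$ is a stage of cost $1$.

The nonconstant Fourier coefficients of $K\chi$ have moduli $\asymp\gamma/|k|$. After rescaling by $1+O(\gamma)$, Lemma~\ref{lem:double} therefore applies to $y'$ with $\delta\asymp\gamma$ and $\Lambda\asymp L$. At $x_1$ we have $|y_1|=1+O(1/L)$ and $\sum_{|k|\ge2}|y_k|\le\frac12+O(1/L)$.

Approximate \eqref{eq:flow} by the implicit Euler scheme, with a step small enough to preserve these bounds. Each Euler step is a stage. We obtain a $T$-wave of size $1+O(1/L)$, at a total cost $O(L^3/(\gamma T))$.

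\emph{Step 2: repeated doubling.} Start from $y^0=2\gamma T_0\cos(2\pi t/T_0)$, and repeat Step 1, with signals and costs rescaled, until the period is $T_1$. There are $O(L)$ doublings, so the size at period $T$ is $\asymp\gamma T$. Each doubling therefore costs $O(L^3)$. The result is a chain of stages with input $y^0$, total cost $O(L^4)$, and an output whose swing is at least $c\gamma T_1\asymp L^{-4}$.

\emph{Step 3: the feeder.} There is a $T_0$-periodic sequence $0<b\le C$ with $-Kb=y^0$ modulo constants. Join a hub without an inverter to bus $0$ by a unit reactance. For each residue $m$ modulo $T_0$, attach a leaf to the hub by a reactance $30T_0/b(m)$. Give this leaf $o_m=-b(m)\chi_m$ and $q_m=Ko_m$, where $\chi_m$ is the indicator of $m+T_0\mathbb Z$.

Modulo constants, the hub voltage is $y^0$ and the voltage of leaf $m$ is $y^0-30T_0K\chi_m$. For $1\le s<T_0$, formula \eqref{eq:saw} and the definition of $y^0$ give
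\[
K\chi_m(m-s)-K\chi_m(m)\ge\frac{\gamma s}{2T_0},\qquad y^0(m-s)-y^0(m)\le4\pi\gamma s .
\]
Thus the voltage of leaf $m$ attains its maximum only at time $m$ modulo $T_0$, and \eqref{eq:order} holds at the leaves. They contribute $O(T_0)$ to $\Delta$.

Finally, attach to the hub a path with one bus for each stage of the chain. Give its $j$th line reactance $\sigma^{-j}$, and put $o_j=-\sigma^jg_j(y^j)$ and $q_j=Ko_j$. As $\sigma\to0$, the effect of the path on the hub and leaves vanishes. Within the path, $X_{jl}\sigma^l$ tends to $1$ for $l\le j$ and to $0$ for $l>j$. Hence $v_j\to y^j$ modulo constants, and \eqref{eq:order} holds at all buses for small $\sigma$. Choose the control functions as in Lemma~\ref{lem:real}. The network is radial, $\Delta=O(L^4)$, and the last bus has swing at least $cL^{-4}$.
\end{proof}

\emph{Remarks:} These examples have very many buses and widely different reactances and inverter ratings. They limit what can be guaranteed without knowledge of the network, and are not meant to describe a typical feeder.

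\section{Conclusion}\label{sec:end}

In the linearized single-phase model with constant loads, a fixed stepsize of the synchronous pseudo-gradient control bounds the error at every bus, for all networks and all non-increasing control functions. The worst eventual error is of order $\Delta/\ln(1/\gamma)$, up to a factor $(\ln\ln(1/\gamma))^2$. Smoothing the control functions over a window of width $3\gamma\Delta$ removes the oscillations and reduces the error to $O(\gamma\Delta)$. We have not closed the remaining factor, and on radial networks we have placed the power of the logarithm only between $1$ and $8$. Nonlinear and multiphase power flow are not covered.

\end{document}
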